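\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{Proof of #1.} }{\ \rule{0.5em}{0.5em}\vspace{.4cm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Enlargement of the simplicial depth: monotonicity and a unique deepest point without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplex enlarged $\sigma$-simplicial depth of a point is the probability that the point is covered by a random simplex dilated by a factor $\sigma$. This depth is affine invariant and vanishes at infinity, but it can violate the other two axioms of a statistical depth, maximality at the center and monotonicity along rays. We prove that all four axioms hold for every log-concave density on $\R^p$ once $\sigma\geq p^{C}$, where $C$ is an absolute constant. With no symmetry assumption, the deepest point is unique and the depth decreases strictly along every ray from it until it vanishes. The depth is also strictly concave on a Mahalanobis ball of radius $\sigma^{1/4}$. Uniqueness and concavity extend, for large $\sigma$, to multimodal and heavy-tailed densities. For unimodal elliptical distributions, the four axioms hold for every $\sigma\geq1$.\\

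\noindent\textbf{Keywords}: Depth trimmed regions, log-concave distribution, monotonicity along rays, multivariate median, simplicial depth.
\end{abstract}

\section{Introduction}

A statistical depth ranks the points of $\R^p$ from the center of a distribution $P$ outwards. \citet{ZS} ask four things of it: affine invariance, vanishing at infinity, maximality at the center when $P$ is symmetric, and monotonicity along the rays from a deepest point. The simplicial depth of \citet{Liu} is the probability that $x$ lies in the closed simplex $\triangle[X_1,\dots,X_{p+1}]$, whose vertices are independent with distribution $P$. In order to rank points outside the convex hull of the support, \citet{FNA} dilate the simplex about its centroid $\bar X$. This gives the \emph{simplex enlarged $\sigma$-simplicial depth}
\begin{equation}\label{def}
d_{\triangle_\sigma}(x;P):=\PP\bigl(x\in\triangle[\bar X+\sigma(X_1-\bar X),\dots,\bar X+\sigma(X_{p+1}-\bar X)]\bigr).
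\end{equation}
They also define a distribution enlarged depth, in which the dilated vertices are replaced by independent copies.

Their Theorem 12 states that \eqref{def} is affine invariant, vanishes at infinity and is upper semicontinuous, and that it is continuous if $P$ gives no mass to hyperplanes. Maximality and monotonicity are obtained only for the distribution enlarged depth, and only under central symmetry (their Theorem 14). For \eqref{def}, which is the better classifier in their experiments, they point out that both properties can fail even under spherical symmetry. They prove monotonicity only for $p=1$ and outside the convex hull of the support (their Proposition 13).

Symmetry plays the same role for the classical simplicial depth. \citet[Theorem 3]{Liu} proves monotonicity for angularly symmetric densities, whereas for general distributions \citet{Nagy} exhibits local extrema and disconnected central regions. Log-concavity replaces symmetry for simpler covering probabilities, such as the mass of the translates of a fixed convex body, as recently used by \citet{MN}. That argument does not apply to \eqref{def} when $p\geq2$, because the simplices that cover a point do not form a convex set of configurations. We know of no earlier monotonicity theorem for a simplicial depth that covers a general class of asymmetric multivariate distributions.

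We show that a sufficient enlargement makes symmetry unnecessary. The two missing axioms hold for all log-concave densities, with a single threshold for $\sigma$ that is polynomial in the dimension. Section \ref{sec:lc} collects the facts on log-concavity that we need. Section \ref{sec:main} states the results and their consequences for trimmed regions and sample maximizers. All proofs are in the supplementary material.

\section{Log-concavity of random variables}\label{sec:lc}

A random variable is \emph{log-concave} if, on the affine hull of its support, it has a density $e^{-V}$ with $V$ convex and possibly infinite. Examples are the normal and skew-normal distributions and the uniform distribution on any convex body. The class is closed under affine maps and independent sums. For such a variable $Z$ and a convex set $K$, the function $y\mapsto\PP(Z\in K+y)$ is log-concave \citep{Prekopa}. A random variable is \emph{isotropic} if it has mean zero and identity covariance matrix. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants, which may change from line to line.

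The next proposition recalls two known results. Part (i) is from \citet[Lemma 5.7 and Theorem 5.14]{LV}. Part (ii) is due to \citet{LS} and \citet{Guedon}; see also \citet[Theorem 1]{Fradelizi}.

\begin{proposition}\label{known}
Let $Z$ be a log-concave random variable in $\R^k$.
(i) If $Z$ is isotropic, its density is at most $2^{8k}k^{k/2}$, and at least $2^{-8k}$ on $\{|y|\leq1/9\}$. If also $k=1$, then $\PP(|Z|>t)\leq e^{1-t}$.
(ii) If $K=-K$ is a convex body and $t\geq1$, then $\PP(Z\notin tK)\leq\PP(Z\notin K)^{(t+1)/2}$.
\end{proposition}

We call an isotropic log-concave density $e^{-V}$ \emph{regular} if $V$ is finite and smooth with bounded Hessian. Adding a small independent normal variable and rescaling shows that every isotropic log-concave density is an $L^1$ limit of regular ones. The following bounds do not deteriorate along this approximation.

\begin{proposition}\label{potential}
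Let $f=e^{-V}$ be a regular density on $\R^p$. Then
\begin{itemize}
\item[(i)] $V(y)\leq6p$ for $|y|\leq1/9$, and $V(y)\geq|y|-Cp^2$ for all $y$;
\item[(ii)] $y\cdot\nabla V(y)\geq|\nabla V(y)|/9+|y|-Cp^2$ for all $y$;
\item[(iii)] $\int|\nabla f|\leq Cp^2$, and $\int_{\{V>L\}}|y|\,|\nabla f(y)|\,dy\leq e^{Cp^2-L/2}$ for all $L$.
\end{itemize}
\end{proposition}

\section{Monotonicity of the $\sigma$-simplicial depth}\label{sec:main}

From now on $p\geq2$, except in Remark \ref{one}.

\subsection{Properties of the simplex enlarged depth}

Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $P$ have a log-concave density on $\R^p$, with mean $\mu$ and covariance matrix $\Sigma$, and let $\sigma\geq p^C$. Then
\begin{itemize}
\item[(i)] $d_{\triangle_\sigma}(\cdot;P)$ has a unique maximizer $\mu_\sigma$, and $\mu_\sigma=\mu$ if $P$ is centrally symmetric;
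\item[(ii)] for every $v\neq0$, the function $t\mapsto d_{\triangle_\sigma}(\mu_\sigma+tv;P)$ is nonincreasing on $[0,\infty)$, and strictly decreasing where it is positive;
\item[(iii)] $d_{\triangle_\sigma}(\cdot;P)$ is strictly concave on the ellipsoid $\{x:|\Sigma^{-1/2}(x-\mu)|\leq\sigma^{1/4}\}$, which contains $\mu_\sigma$.
\end{itemize}
\end{theorem}

The density need not be continuous, and (ii) covers the whole space, including the points outside the support for which the depth was designed.

The proof has two parts. Within a distance of order $\sigma$ from the mean, we write the gradient of the depth as an average over random hyperplanes. Its leading term is monotone, for the same reason that the simplicial volume criterion of \citet{Oja} is convex. Farther out the depth can be arbitrarily small, so all errors must be controlled relative to it. There we integrate by parts over the configurations that cover $x$, and show that a definite fraction of them are lost when $\sigma$ is slightly reduced.

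The first part uses little about $P$. It gives the next result, which applies, for instance, to every finite mixture of nondegenerate normal or Student distributions.

\begin{theorem}\label{general}
Let $P$ have a continuously differentiable density $f$ such that $\int|\nabla f|<\infty$ and $(1+|y|)^pf(y)$ is bounded. There are $\sigma_0,c>0$, depending on $P$, such that for $\sigma\geq\sigma_0$ the depth $d_{\triangle_\sigma}(\cdot;P)$ (i) has a unique maximizer, (ii) is strictly decreasing along every ray from it up to distance $c\sigma$, and (iii) is strictly concave on $\{|x|\leq\sigma^{1/4}\}$.
\end{theorem}

For unimodal elliptical distributions no threshold is needed, whatever the tails. The proof is a two-point reflection argument, in the spirit of \citet{BT}.

\begin{theorem}\label{elliptical}
Let $P$ have density $h(|\Sigma^{-1/2}(y-\mu)|)$, with $\Sigma$ positive definite and $h$ nonincreasing. For every $\sigma\geq1$, $d_{\triangle_\sigma}(x;P)$ is a nonincreasing function of $|\Sigma^{-1/2}(x-\mu)|$.
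\end{theorem}

\begin{remark}\label{one}
For $p=1$ and a log-concave density, the depth equals $2\PP(|2x-X_1-X_2|\leq\sigma(X_2-X_1))$. This constraint is convex in $(x,X_1,X_2)$. Hence the depth is log-concave in $x$ for every $\sigma>0$, by \citet{Prekopa}.
\end{remark}

\subsection{Trimmed regions and sample maximizers}

Let $R_\alpha:=\{x:d_{\triangle_\sigma}(x;P)\geq\alpha\}$ for $\alpha>0$. The sample depth of $x$ is the fraction of the $\binom{n}{p+1}$ enlarged sample simplices that contain $x$. \citet{FNA} prove connectedness of trimmed regions only for the distribution enlarged depth under central symmetry. Their Corollary 20 gives almost sure convergence of the sample maximizers provided that the population maximizer is unique. The theorems above supply what is missing in both cases.

\begin{corollary}\label{regions}
(i) Under the assumptions of Theorem \ref{main}, every nonempty $R_\alpha$ is star-shaped about $\mu_\sigma$, hence connected. It is convex if it lies in the ellipsoid of part (iii).
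(ii) Under the assumptions of Theorem \ref{main}, or of Theorem \ref{general} with $\sigma\geq\sigma_0$, any sequence of maximizers of the sample depth converges almost surely to the deepest point.
\end{corollary}

\section{Concluding remarks}

The enlargement of the simplex was introduced to keep the depth positive outside the support. We have shown that it also regularizes the depth, turning it into a center-outward ordering on the whole log-concave class. We have not computed the exponent $C$ in Theorem \ref{main}, and the proof would give a threshold far above the values of $\sigma$ used in practice. We do not know whether parts (i) and (ii) of that theorem hold for every $\sigma\geq1$.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs}

\begin{proof}[Proposition \ref{potential}]
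The first bound in (i) follows from Proposition \ref{known}(i). By convexity, $V\leq V(y)/2+3p$ on the ball with center $y/2$ and radius $1/18$. This ball has volume at least $e^{-Cp^2}$ and lies in a halfspace of probability at most $e^{2-|y|/2}$. This gives the second bound. Smoothness has not been used so far.

For (ii), maximize the right side of $6p\geq V(y)+\nabla V(y)\cdot(w-y)$ over $|w|\leq1/9$ and apply (i).

Integrating (ii) against $f$ and using $\int(y\cdot\nabla V)f=p$ gives the first bound in (iii). Integrating (ii) against $e^{-V/4}$ gives in the same way $\int|\nabla V|e^{-V/4}\leq Cp^2\int e^{-V/4}\leq e^{Cp^2}$. Since $|y|e^{-V/4}\leq e^{Cp^2}$, we get $\int|y||\nabla V|e^{-V/2}\leq e^{Cp^2}$, which implies the second bound.
\end{proof}

We fix some notation. Let $\sigma>1$, and put
\[
m:=p+1,\qquad\tau:=(\sigma-1)/m,\qquad d(x):=d_{\triangle_\sigma}(x;P).
\]
Let $\lambda_1(x),\dots,\lambda_m(x)$ be the barycentric coordinates of $x$ with respect to $X_1,\dots,X_m$. The event in \eqref{def} is
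\[
E_x:=\{\lambda_i(x)\geq-\tau\text{ for all }i\}.
\]
For a subset $S$ of an affine subspace of the same dimension, $f(S)$ is the integral of $f$ over $S$ for the Lebesgue measure of that subspace. Let $H:=\aff(X_1,\dots,X_p)$, and let $u(x)$ be its unit normal pointing towards $x$. Define the $(p-1)$-dimensional simplex
\[
F_x:=\Bigl\{\tau^{-1}\Bigl(\sum_{i\leq p}a_iX_i-x\Bigr):\ a_i\geq-\tau,\ \sum_{i\leq p}a_i=1+\tau\Bigr\}=F_0-x/\tau .
\]
Then $X_m\in F_x$ exactly when $x$ lies on the facet $\{\lambda_m=-\tau\}$ of the enlarged simplex. The set $F_x$ lies in the image of $H$ under the homothety with center $x$ and ratio $1+1/\tau$.

Let $D(y_1,\dots,y_p)$ be $(p-1)!$ times the $(p-1)$-volume of the convex hull of $y_1,\dots,y_p$. The Blaschke--Petkantschin formulas \citep[Theorems 7.2.1 and 7.2.7]{SW} state that, for $\Phi\geq0$ and with $du$ the surface measure,
\begin{align}
\int_{(\R^p)^p}\Phi&=\frac12\int_{S^{p-1}}\int_\R\int_{(hu+u^\perp)^p}\Phi\,D(y_1,\dots,y_p)\,dy\,dh\,du,\label{BP1}\\
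\int_{(\R^p)^{p-1}}\Phi&=\frac12\int_{S^{p-1}}\int_{(x+u^\perp)^{p-1}}\Phi\,D(x,y_1,\dots,y_{p-1})\,dy\,du.\label{BP2}
\end{align}

The first lemma is used in all three theorems.

\begin{lemma}\label{gradient}
Let $P$ have a continuous density $f$ whose integrals over hyperplanes are bounded. Then $d$ is continuously differentiable, and
\[
g(x):=-\nabla d(x)=\frac m\tau\,\E[u(x)f(F_x)].
\]
\end{lemma}
\begin{proof}[Lemma \ref{gradient}]
Fix a unit vector $v$ and $t>0$. Almost surely, the segment from $x$ to $x+tv$ meets the boundary of the enlarged simplex only by crossing relative interiors of facets. So $d(x)-d(x+tv)$ is the expected number of exits minus the expected number of entries. The $m$ facets contribute equally.

Condition on $X_1,\dots,X_p$. The $m$th facet is crossed at $x+sv$ if and only if $X_m\in F_{x+sv}$, and its outer normal is then $u(x+sv)$. The map $(s,y)\mapsto y-(x+sv)/\tau$ on $[0,t]\times F_0$ is almost surely injective, with Jacobian $|u\cdot v|/\tau$. Hence
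\[
d(x)-d(x+tv)=\frac m\tau\int_0^t\E[v\cdot u(x+sv)\,f(F_{x+sv})]\,ds.
\]
The function $x\mapsto\E[u(x)f(F_x)]$ is continuous by dominated convergence.
\end{proof}

Lemmas \ref{planes} to \ref{near} hold in either of two settings.
\begin{itemize}
\item[(a)] $f$ is regular. Then $A\lesssim B$ means $A\leq p^CB$, and ``$\sigma$ large'' means $\sigma\geq p^C$, for an absolute $C$.
\item[(b)] $f$ is as in Theorem \ref{general}, translated so that $f(0)>0$. Then the constants in $\lesssim$ and the meaning of ``large'' may depend on $P$.
\end{itemize}
We assume that $\sigma$ is large, so that $\tau\geq\sigma/(2m)$. The threshold for $\sigma$ is chosen last, and no hidden constant depends on it.

In both settings $\int|\nabla f|\lesssim1$. Moreover, there are $c_0,C_0>0$ such that, for every affine subspace $S$ of codimension one or two and every hyperplane $H'$,
\begin{equation}\label{marg}
\begin{gathered}
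f(S)\leq C_0,\qquad f(S)\geq c_0\ \text{ if }\dist(0,S)\leq c_0,\\
f(H')\dist(0,H')\leq C_0.
\end{gathered}
\end{equation}
In setting (a) these constants are absolute, by Propositions \ref{known}(i) and \ref{potential}(i) applied to the marginals. In setting (b), \eqref{marg} follows from the decay of $f$ and its positivity near $0$.

The next lemma uses the distance from one vector to the span of the others, a standard device for random matrices \citep[see][]{RV}.

\begin{lemma}\label{planes}
Let $y\in\R^p$ and let $v$ be a unit vector.
(i) $\PP(\dist(y,H)\leq\delta)\leq2C_0p^2\delta$ for all $\delta>0$.
(ii) Let $u$ be a unit normal of $H':=\aff(y,X_1,\dots,X_{p-1})$. With probability $\gtrsim1$, we have simultaneously
\[
\dist(0,H')\leq c_0/2,\qquad|X_1-y|\lesssim1+|y|,\qquad|u\cdot v|\gtrsim(1+|y|)^{-1}.
\]
\end{lemma}
\begin{proof}[Lemma \ref{planes}]
(i) Suppose that $|\sum_{i\leq p} a_i(X_i-y)|\leq\delta$ with $\sum a_i=1$. Some $|a_i|$ is at least $1/p$, so $X_i-y$ is within $p\delta$ of the span of the other $X_j-y$. For each $i$ this has probability at most $2C_0p\delta$.

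(ii) Condition on $X_2,\dots,X_{p-1}$. The two-dimensional linear subspace orthogonal to $\aff(y,X_2,\dots,X_{p-1})$ contains $u$. By \eqref{marg}, the projection of $X_1$ onto it has norm at most $c_0/2$ with probability at least $c_1:=\pi c_0^3/4$. In that case $\dist(0,H')=|u\cdot X_1|\leq c_0/2$.

Choose $M\lesssim1+|y|$ with $\PP(\max_i|X_i-y|>M)\leq c_1/4$, using Chebyshev's inequality in setting (a). Suppose that $\max_i|X_i-y|\leq M$ and $|u\cdot v|\leq\delta\leq1/2$. Then $v-(u\cdot v)u=\sum_{i<p}a_i(X_i-y)$ with some $|a_i|\geq1/(2pM)$. So $X_i-y$ is within $2pM\delta$ of the span of $v$ and the other $p-2$ vectors $X_j-y$. This happens for some $i$ with probability at most $4C_0p^2M\delta$, which is at most $c_1/4$ for a suitable $\delta\gtrsim(1+|y|)^{-1}$.
\end{proof}

\begin{lemma}\label{size}
We have $1-d(0)\lesssim1/\sigma$. There is $r_0\lesssim1$ such that $1-d(x)\gtrsim\min(1,|x|/\sigma)$ for $|x|\geq r_0$. Consequently, every maximizer of $d$ has norm $\lesssim1$.
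\end{lemma}
\begin{proof}[Lemma \ref{size}]
We have $\lambda_m(x)<-\tau$ exactly when $X_m$ lies in the open slab of width $\dist(x,H)/\tau$ that is adjacent to $H$ on the side opposite to $x$. For $x=0$, this slab has probability at most $C_0/\tau$ by \eqref{marg}. Thus $1-d(0)\leq mC_0/\tau$.

For the lower bound, condition on $X_p=y$, where $|y|\lesssim1$ with probability at least $1/2$, and apply Lemma \ref{planes}(ii) with $v=x/|x|$. If $|x|\geq r_0$ for a suitable $r_0\lesssim1$, then with probability $\gtrsim1$ we have $\dist(0,H)\leq c_0/2$ and $\dist(x,H)\geq|u\cdot x|-c_0/2\gtrsim|x|$. The slab then has probability at least $c_0\min(c_0/2,\dist(x,H)/\tau)$.
\end{proof}

\begin{lemma}\label{near}
The function $d(x)+|x|^2/(2\sigma^2)$ is concave on $\{|x|\leq2\sigma^{1/4}\}$, and $d$ has a unique maximizer $\mu_\sigma$. There is $Q_1\lesssim1$ such that, for every unit vector $v$,
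\begin{equation}\label{ray}
v\cdot g(\mu_\sigma+tv)\gtrsim\min(t,1)/\sigma\qquad\text{for }0\leq t\leq\sigma/Q_1.
\end{equation}
\end{lemma}
\begin{proof}[Lemma \ref{near}]
We shall prove that, for some $Q\lesssim1$, all $x$ and all unit $v$,
\begin{equation}\label{hess}
\liminf_{t\downarrow0}\frac{v\cdot(g(x+tv)-g(x))}t\geq\frac1{Q\sigma(1+|x|)^3}-\frac Q{\sigma^2}.
\end{equation}
As $g$ is continuous, this bound on its Dini derivatives can be integrated along segments. The right side is at least $\sigma^{-2}$ when $|x|\leq2\sigma^{1/4}$, which gives the concavity. A maximizer exists because $d$ is continuous and vanishes at infinity, and Lemma \ref{size} now gives uniqueness. Along a ray from $\mu_\sigma$, the right side of \eqref{hess} is $\gtrsim1/\sigma$ for $t\leq1$, and is always at least $-Q/\sigma^2$. Since $g(\mu_\sigma)=0$, this gives \eqref{ray}.

By Lemma \ref{gradient}, the numerator in \eqref{hess} equals
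\begin{multline}\label{split}
\frac{2m}\tau\E\bigl[|u\cdot v|\,f(F_x)\,\I(H\text{ separates }x\text{ and }x+tv)\bigr]\\
+\frac m\tau\E\bigl[v\cdot u(x+tv)\,(f(F_{x+tv})-f(F_x))\bigr].
\end{multline}
For any $z$, the hyperplane $\aff F_z$ is the image of $H$ under a deterministic homothety with ratio larger than one. It therefore also satisfies Lemma \ref{planes}(i). By Fatou's lemma,
\[
\E\int_{F_z}|\nabla f|\leq\liminf_{\delta\downarrow0}\frac1{2\delta}\int|\nabla f(y)|\,\PP(\dist(y,\aff F_z)\leq\delta)\,dy\lesssim1.
\]
Since $F_{x+sv}=F_x-sv/\tau$, the second term of \eqref{split} has absolute value $\lesssim t/\sigma^2$.

For the first term, define, for a function $\Phi$ of $m$ points,
\[
\mathcal I[\Phi]:=\frac12\int_{S^{p-1}}(u\cdot v)^2\int_{(x+u^\perp)^m}\Phi(y)\prod_{i=1}^mf(y_i)\,dy\,du.
\]
Let $D_j$ and $F_x^j$ denote $D$ and $F_x$ computed from the points $y_i$, $i\neq j$. In \eqref{BP1}, the separating hyperplanes are $x+sv+u^\perp$ with $0<s<t$, and $dh=|u\cdot v|\,ds$. By Fatou's lemma and the continuity of $f$, the first term of \eqref{split}, divided by $t$, has lower limit at least
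\begin{equation}\label{first}
\frac{2m}\tau\,\mathcal I\bigl[D_m\I(y_m\in F_x^m)\bigr]=\frac2\tau\,\mathcal I\Bigl[\sum_{j=1}^mD_j\I(y_j\in F_x^j)\Bigr].
\end{equation}
For each set $J$ of $p-1$ indices, let $D'_J:=D(x,(y_i)_{i\in J})$. We claim that, for points in general position in $x+u^\perp$,
\begin{equation}\label{exchange}
\sum_jD_j\I(y_j\in F_x^j)\geq\frac\tau{2\sigma}D_m-\frac1\sigma\sum_JD'_J.
\end{equation}
We may assume that the right side is positive. The barycentric coordinates of $x$ with respect to $y_1,\dots,y_p$ have absolute values of the form $D'_J/D_m$, which are then at most $\tau/2$. Append a zero to them to obtain $a\in\R^m$. By Cramer's rule there is $\theta$ with $\sum\theta_i=0$, $\sum\theta_iy_i=0$ and $|\theta_i|=D_i$. Let $s>0$ be the first value at which a coordinate of $a+s\theta$, say the $j$th, equals $-\tau$. Then $y_j\in F_x^j$ and $sD_j\geq\tau/2$. All coordinates of $a+s\theta$ lie in $[-\tau,1+p\tau]$, so $sD_m\leq\sigma$. Hence $D_j\geq\tau D_m/(2\sigma)$, which proves \eqref{exchange}.

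Let $H':=\aff(x,X_1,\dots,X_{p-1})$, with unit normal $u$, and $\Pi:=\aff(X_1,\dots,X_{p-1})$. By \eqref{BP2},
\begin{align*}
\mathcal I[D'_J]&=\E[(u\cdot v)^2f(H')^2]\leq C_0^2,\\
\mathcal I[D_m]&=\E\Bigl[(u\cdot v)^2f(H')\int_{H'}\frac{\dist(y,\Pi)}{\dist(x,\Pi)}f(y)\,dy\Bigr].
\end{align*}
By \eqref{marg}, the points of $H'$ within distance $f(H')/(4C_0)$ of $\Pi$ contribute at most half of $f(H')$. With Lemma \ref{planes}(ii), this yields
\[
\mathcal I[D_m]\geq\E\frac{(u\cdot v)^2f(H')^3}{8C_0|X_1-x|}\gtrsim(1+|x|)^{-3}.
\]
Substituting these bounds and \eqref{exchange} in \eqref{first} proves \eqref{hess}.
\end{proof}

The next four lemmas deal with distant points. In them $f=e^{-V}$ is regular, $\sigma$ is large, and $x$ is fixed with $|x|\geq\sigma/(2Q_1)$. Thus $|x|\gtrsim\sigma$. We drop $x$ from $E_x$, $d(x)$, $g(x)$ and $\lambda_i(x)$. Note that $d>0$, and that $1-d\gtrsim1$ by Lemma \ref{size}. Errors are measured against
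\[
T:=\E\Bigl[\I_E\sum_{i=1}^m\bigl(1+|X_i|+|\nabla V(X_i)|\bigr)\Bigr]\geq d.
\]
For a smooth vector field $\xi=(\xi_1,\dots,\xi_m)$ on $(\R^p)^m$, which we specify by its $i$th component, let
\[
\J[\xi_i]:=\E\Bigl[\I_E\Bigl(\sum_i\xi_i\cdot\nabla V(X_i)-\dv\xi\Bigr)\Bigr].
\]
This is minus the rate of change of the probability of $E$ when $E$ is moved by the flow of $\xi$. Translating or dilating all the vertices translates or dilates the enlarged simplex, so
\begin{equation}\label{score}
v\cdot g=\J[v],\qquad x\cdot g=\J[X_i].
\end{equation}
Differentiation under the integral is allowed, since $f$ decays exponentially and $\nabla V$ grows at most linearly.

\begin{lemma}\label{translation}
Let $b:\R^p\to\R^p$ be smooth, with $b$ and its differential bounded in norm by $\beta$. Then $|\J[b(\bar X)]|\lesssim\beta T/\sigma$. In particular, $|g|\lesssim T/\sigma$.
\end{lemma}
\begin{proof}[Lemma \ref{translation}]
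Let $L:=2\log(1/d)+C_1p^2$ and $K:=\{V\leq L\}$. By Proposition \ref{potential}, we can fix $C_1$ so that $K$ contains $\{|y|\leq1/9\}$ and
\begin{equation}\label{tail}
\int_{K^c}|y||\nabla f(y)|\,dy\leq d.
\end{equation}
Put $\kappa:=\sigma/p^{C_2}\geq1$. We claim that $x\notin\kappa(K-K)$ if the absolute constant $C_2$ is large enough.

Suppose that $x=\kappa(a_1-a_2)$ with $a_1,a_2\in K$. Let $U_1,\dots,U_m$ be independent and uniform on the balls of radius $1/18$ with centers $a_1/8,a_2/8,0,\dots,0$. Their one-dimensional marginal densities are $\lesssim1$. So, with probability at least $1/2$, all the heights of $\triangle[U_1,\dots,U_m]$ are $\gtrsim1$, that is, its barycentric coordinate functions have gradients of norm $\lesssim1$. We can write
\[
x=U_3+8\kappa(U_1-U_2)+e,\qquad|e|\leq\kappa.
\]
On that event, the barycentric coordinates of $x$ are therefore $\lesssim\kappa$ in absolute value, and so $(U_1,\dots,U_m)\in E$ if $C_2$ is large. By convexity, $\sum_iV(U_i)\leq L/4+6pm$. The product of the balls has volume at least $e^{-Cp^3}$. Hence
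\[
d\geq e^{-Cp^3-L/4}\geq e^{-C'p^3}\sqrt d,
\]
with $C'$ absolute. It follows that $L\lesssim1$. Proposition \ref{potential}(i) then gives $|a_1|,|a_2|\lesssim1$, so $|x|\lesssim\kappa$, with constants independent of $C_2$. For large $C_2$ this contradicts $|x|\gtrsim\sigma$, and the claim follows.

By separation, there is a linear functional $\ell$ with $\ell(x)=1$ and $|\ell|\leq1/\kappa$ on $K$. Its norm is at most $9/\kappa$. Consider the field $b(\bar X)(1-\ell(X_i))$, multiplied by a smooth compactly supported scalar function $\psi$. Along its flow, with the $\lambda_i$ held at their initial values, $e:=\sum\lambda_iX_i-x$ satisfies $e'=-\psi\,b(\bar X)\ell(e)$ and $e(0)=0$. So $e$ stays zero, the flow preserves $E$, and $\J$ vanishes on this field. Letting $\psi$ tend to one, we obtain
\[
\J[b(\bar X)]=\J[b(\bar X)\ell(X_i)].
\]
The last field has divergence $m\ell(b(\bar X))+\ell(\bar X)(\dv b)(\bar X)$, of absolute value $\lesssim\beta(1+|\bar X|)/\kappa$. Splitting according to whether $X_i\in K$ and using \eqref{tail}, we also have
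\[
\E\Bigl[\I_E\sum_i|\ell(X_i)||\nabla V(X_i)|\Bigr]\leq(T+9md)/\kappa.
\]
These two bounds prove the lemma.
\end{proof}

\begin{lemma}\label{weight}
For every $N\geq1$, $\PP(E,\,|\lambda_m|<\sigma/N)\lesssim TN^{-1/3}$.
\end{lemma}
\begin{proof}[Lemma \ref{weight}]
Let $M:=N^{1/3}$ and $\Lambda:=|x|/(2mM)$. If $\Lambda\leq\sigma/N$, then $N\lesssim1$ and the bound is trivial. Assume that $\Lambda>\sigma/N$.

We have $\PP(E,\max_i|X_i|>M)\leq T/M$. If $\max_i|X_i|\leq M$, then $|x|\leq M\sum|\lambda_i|\leq2mM\max_i\lambda_i$. So some $\lambda_i$ is at least $\Lambda$, and $i\neq m$ when $|\lambda_m|<\sigma/N$. By symmetry, it suffices to bound the probability of
\[
S:=E\cap\{\max_i|X_i|\leq M,\ \lambda_1\geq\Lambda,\ |\lambda_m|<\sigma/N\}.
\]
Let $\Phi_s$ be the flow that replaces $X_1$ by $X_m+e^s(X_1-X_m)$. It changes $\lambda_1$ into $e^{-s}\lambda_1$ and $\lambda_m$ into $\lambda_m+(1-e^{-s})\lambda_1$, and it fixes the other coordinates. Hence $\Phi_sS\subset E\cap\{|X_1-X_m|\leq6M\}$ for $0\leq s\leq1$.

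If a configuration and its image under $\Phi_s$, $0\leq s\leq1$, both lie in $S$, then $s\Lambda/2\leq2\sigma/N$. So each configuration belongs to $\Phi_sS$ for a set of $s\in[0,1]$ of measure at most $s_0:=4\sigma/(N\Lambda)$. Moreover,
\[
\frac{d}{ds}\PP(\Phi_sS)=\E\bigl[\I_{\Phi_sS}\,(p-(X_1-X_m)\cdot\nabla V(X_1))\bigr].
\]
Therefore
\[
\PP(S)\leq\int_0^1\Bigl(\PP(\Phi_sS)+\Bigl|\frac d{ds}\PP(\Phi_sS)\Bigr|\Bigr)ds\leq s_0(md+6MT)\lesssim\frac{M^2T}N=\frac TM.
\]
\end{proof}

Let $\Gamma:=1-m\min_i\lambda_i$. This is the smallest enlargement factor for which the simplex covers $x$, so $E=\{\Gamma\leq\sigma\}$. The configurations that cover $x$ only narrowly form the event
\[
A:=\bigl\{(1-\tfrac1{2p^2})\sigma<\Gamma\leq\sigma\bigr\}.
\]

\begin{lemma}\label{shell}
If $T\lesssim d$, then $\PP(A)\gtrsim d$.
\end{lemma}
\begin{proof}[Lemma \ref{shell}]
Let $\eta:=(1-d)/(2m)\gtrsim1$. By Lemma \ref{weight}, there is $1\leq N\lesssim1$ with
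\begin{equation}\label{small}
\PP(E,\,|\lambda_m|<\sigma/N)\leq\eta d/4.
\end{equation}
Write $\PP'$ for the conditional probability given $X_1,\dots,X_p$. Write $X_m=\gamma_0x+\sum_{i\leq p}\gamma_iX_i$ with $\sum_{i=0}^p\gamma_i=1$. Then $\lambda_m=1/\gamma_0$ and $\lambda_i=-\gamma_i/\gamma_0$ for $i\leq p$. Thus
\[
W:=\gamma_0\,(\lambda_1+\tau,\dots,\lambda_m+\tau)
\]
is an affine function of $X_m$, and is log-concave under $\PP'$. Its coordinates add up to $\sigma\gamma_0$. Up to null sets, $E$ is therefore the disjoint union of the two events $E_\pm:=\{\min_i(\pm W_i)\geq0\}$. On $E_\pm$ we have $|\lambda_m|\leq\sigma$ and
\begin{equation}\label{W}
\|W\|_1=\frac\sigma{|\lambda_m|},\qquad\sigma-\Gamma=m|\lambda_m|\min_i(\pm W_i)\leq m\sigma\min_i(\pm W_i).
\end{equation}

Let $q_\pm:=\PP'(E_\pm)$. Call a sign \emph{good} if
\[
0<q_\pm\leq1-\eta\qquad\text{and}\qquad\PP'(E_\pm,\|W\|_1\leq N)\geq q_\pm/2.
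\]
The inequality of \citet{ES} bounds the variance of $\I_E$ by $m$ times its expected variance under $\PP'$. Hence
\[
2\eta d=\frac{d(1-d)}m\leq\E\sum_\pm q_\pm(1-q_\pm)\leq\eta d+\E\sum_\pm q_\pm\I(q_\pm\leq1-\eta).
\]
By \eqref{small} and \eqref{W}, the signs that violate the second condition for being good contribute at most $2\PP(E,\|W\|_1>N)\leq\eta d/2$ to the last expectation. Thus
\begin{equation}\label{good}
\E\sum_{\text{good signs}}q_\pm\geq\eta d/2.
\end{equation}

Fix a good sign and write $q=q_\pm$. The function $G(s):=\PP'(\min_i(\pm W_i)\geq s)$ is log-concave, and $G(0)=q$. With $t:=8/\eta$, Proposition \ref{known}(ii) gives
\[
\PP'(\|W\|_1>tN)\leq(1-q/2)^{t/2}\leq(1+tq/4)^{-1}.
\]
Consequently $G(-tN)\geq q/(q+\eta/2)\geq q/(1-\eta/2)$. Let $\varepsilon:=1/(2mp^2)$. Log-concavity gives $G(\varepsilon)\leq q(1-\eta/2)^{\varepsilon/(tN)}$. By \eqref{W},
\[
\PP'(A\cap E_\pm)\geq G(0)-G(\varepsilon)\gtrsim q.
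\]
Summing over the good signs and using \eqref{good} completes the proof.
\end{proof}

\begin{lemma}\label{far}
$x\cdot g\gtrsim T$.
\end{lemma}
\begin{proof}[Lemma \ref{far}]
By \eqref{score} and Proposition \ref{potential}(ii), $x\cdot g\geq T/9-Cp^3d$. This suffices if $T\geq18Cp^3d$. Otherwise $T\lesssim d$, and Lemma \ref{shell} gives $\PP(A)\gtrsim T$.

Let $\chi:\R^p\to[0,1]$ be smooth, equal to one for $|z|\leq\sqrt\sigma$ and to zero for $|z|\geq2\sqrt\sigma$, with $|\nabla\chi|\leq2/\sqrt\sigma$. By \eqref{score},
\begin{equation}\label{three}
x\cdot g=\J[\chi(\bar X)(X_i-\bar X)]+\J[\chi(\bar X)\bar X]+\J[(1-\chi(\bar X))X_i].
\end{equation}
The second term has absolute value $\lesssim T/\sqrt\sigma$ by Lemma \ref{translation}. The third term equals
\[
\E\Bigl[\I_E\Bigl((1-\chi(\bar X))\Bigl(\sum_iX_i\cdot\nabla V(X_i)-mp\Bigr)+\bar X\cdot\nabla\chi(\bar X)\Bigr)\Bigr].
\]
By Proposition \ref{potential}(ii), this is at least $-Cp^3\PP(E,|\bar X|>\sqrt\sigma)\geq-Cp^3T/\sqrt\sigma$.

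For the first term, write $X_i=z+r\Theta_i$. Here $z=\bar X$, and $(r,\Theta)$ are polar coordinates in the space of configurations with sum zero, which has dimension $k:=p^2$. Fix $z$ and $\Theta$, and put $w(r):=\prod_if(z+r\Theta_i)$. The function $-\log w$ is convex, and its derivative at zero is $\nabla V(z)\cdot\sum_i\Theta_i=0$. So $w$ is nonincreasing on $[0,\infty)$.

For almost all $(z,\Theta)$ we have $\Gamma=\sigma r_1/r$ for some $r_1>0$, so that $E=\{r\geq r_1\}$ on this ray. The field is $\chi(z)\,r\,\partial_r$, and the contribution of the ray to the first term of \eqref{three} is
\[
-\chi(z)\int_{r_1}^\infty(r^kw(r))'\,dr=\chi(z)r_1^kw(r_1).
\]
On the same ray, $A$ is the interval $r_1\leq r<r_1/(1-\frac1{2k})$. Since $(1-\frac1{2k})^{-k}\leq2$, the integral of $r^{k-1}w(r)$ over it is at most $r_1^kw(r_1)$. Hence the first term is at least $\E[\chi(\bar X)\I_A]\geq\PP(A)-T/\sqrt\sigma$.

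Altogether $x\cdot g\geq\PP(A)-p^CT/\sqrt\sigma$, which is $\gtrsim T$ for large $\sigma$.
\end{proof}

\begin{proof}[Theorem \ref{main}]
By affine invariance we may assume that $P$ is isotropic. Suppose first that its density is regular. Let $v$ be a unit vector and $\varphi(t):=d(\mu_\sigma+tv)$. Recall that $|\mu_\sigma|\lesssim1$. For $t\geq\sigma/Q_1$, the point $x=\mu_\sigma+tv$ satisfies $|x|\geq\sigma/(2Q_1)$. By Lemmas \ref{translation} and \ref{far}, for large $\sigma$,
\[
-t\varphi'(t)=x\cdot g(x)-\mu_\sigma\cdot g(x)\gtrsim T\geq\varphi(t).
\]
Together with \eqref{ray}, this shows that $\varphi'(t)\leq-\omega\min(t,1/t)\varphi(t)$ for all $t>0$, where $\omega>0$ depends only on $p$ and $\sigma$. Thus, for $0\leq s<t$,
\begin{equation}\label{final}
d(\mu_\sigma+tv)\leq d(\mu_\sigma+sv)\exp\Bigl(-\omega\int_s^t\min(r,1/r)\,dr\Bigr).
\end{equation}

For a general isotropic log-concave density $f$, take regular densities $f_n\to f$ in $L^1$. The corresponding depths differ from $d$ by at most $m\|f_n-f\|_1$, so they converge uniformly and $d$ is continuous. By Lemma \ref{size}, a subsequence of their maximizers converges to a point $\mu_\sigma$ with $|\mu_\sigma|\leq\sigma^{1/4}$ and $d(\mu_\sigma)\geq d(0)>0$. Inequality \eqref{final} and the concavity in Lemma \ref{near} pass to the limit. They give uniqueness, (ii) and (iii). If $P$ is centrally symmetric, then $d(-x)=d(x)$, and uniqueness forces $\mu_\sigma=0$.
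\end{proof}

\begin{proof}[Theorem \ref{general}]
Apply Lemma \ref{near} in setting (b). For large $\sigma$, the ball of radius $2\sigma^{1/4}$ about the translated origin contains the ball in the statement.
\end{proof}

\begin{proof}[Theorem \ref{elliptical}]
We may take $\mu=0$ and $\Sigma$ equal to the identity, so that $d$ is a function of $|x|$. By $L^1$ approximation, we may assume that $f$ is continuous with compact support. We may also assume that $\sigma>1$, since the events $E_x$ decrease to the corresponding event for $\sigma=1$ as $\sigma\downarrow1$. It remains to show that $x\cdot g(x)\geq0$.

Orient each hyperplane towards $x$. Lemma \ref{gradient} and \eqref{BP1} give $x\cdot g(x)=\frac m\tau\int_{S^{p-1}}(u\cdot x)\Psi(u)\,du$, where
\[
\Psi(u):=\int_0^\infty\int_{(x-au+u^\perp)^p}D(y_1,\dots,y_p)\,f(F_x)\prod_{i\leq p}f(y_i)\,dy\,da
\]
and $F_x$ is computed from $y_1,\dots,y_p$. Let $u\cdot x>0$, and let $\rho$ be the reflection in $x+u^\perp$. It fixes $x$, preserves $D$, commutes with the construction of $F_x$, and maps the domain of $\Psi(u)$ onto that of $\Psi(-u)$. In $\Psi(u)$, every $y\in\{y_1,\dots,y_p\}\cup F_x$ satisfies $u\cdot y<u\cdot x$. Hence
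\[
|\rho y|^2-|y|^2=4(u\cdot x)(u\cdot x-u\cdot y)>0,
\]
and $f(\rho y)\leq f(y)$. Therefore $\Psi(-u)\leq\Psi(u)$, and the integral is nonnegative.
\end{proof}

\begin{proof}[Corollary \ref{regions}]
Part (i) follows from parts (ii) and (iii) of Theorem \ref{main}. Part (ii) follows from the uniqueness of the maximizer and \citet[Corollary 20]{FNA}.
\end{proof}

\end{document}
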